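# Fast, Slow and Intermediate Rates in Repeated Games with Incomplete Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a repeated zero-sum game in which only one player knows the state, the value per stage of the $n$-stage game converges with an error of at most $O(n^{-1/2})$. Since Zamir's work of 1972, the true order of this error has been found only for particular games and families. We determine it for all finite games with two states, using the central condition that Van Erven, Grünwald, Mehta, Reid and Williamson introduced for statistical and online learning. Imposed separately at each belief of the uninformed player, the condition defines a local learning rate, and an integral of the reciprocal of this rate bounds the error from both sides. As a result, either the error is $O((\log n)^2/n)$, or we obtain its order up to constants. In the second case it is $n^{-\alpha}$ up to a logarithmic factor, with $\alpha$ rational and computable. Every rational $\alpha\in[1/2,1]$ occurs, even among almost-fair games. Hence Sandomirskiy's dichotomy between bounded and square-root growth does not extend to all almost-fair games. We also find the limit of $\sqrt n$ times the error, extending a theorem of Mertens and Zamir from $2\times2$ matrices to matrices of any size.

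**Keywords:** repeated games, incomplete information, speed of convergence, central condition, stochastic mixability

## 1. Introduction

In the 1960s Aumann and Maschler asked how a player should exploit a secret when every use of it gives part of it away. For repeated zero-sum games they proved that the long-run value is the concave envelope of the value of the game in which nobody knows the state. They also showed that the $n$-stage value exceeds this limit by at most $O(n^{-1/2})$ (Aumann and Maschler, 1995). The excess, called the *error term*, measures what the secret is worth while it is being leaked.

Zamir (1972) showed that the order $n^{-1/2}$ is attained, and gave conditions for several faster orders, among them $(\log n)/n$ and $1/n$. Mertens and Zamir (1976) found the limiting constant in his example, in which the normal density appears, and later treated all two-state games with $2\times2$ matrices (Mertens and Zamir, 1995). De Meyer (1996) and Gensbittel (2015) explained the phenomenon for further families. At the other extreme, Domansky (2007) analysed a market game in which the *total* gain from the secret stays bounded.

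Sandomirskiy (2018) studied *almost-fair* games, whose value is zero at every prior when nobody knows the state. He proved that the total gain is bounded if the uninformed player has an optimal one-shot strategy that is piecewise constant in the prior. Otherwise, under a non-degeneracy assumption, it is of order $\sqrt n$.

To our knowledge, two questions have remained open, even for two states. Which orders can the error term have, and how is the order read off from the payoffs? And does the dichotomy for almost-fair games hold without the non-degeneracy assumption?

Learning theory has faced the same range of rates. Van Erven et al. (2015) showed that many conditions for fast learning are forms of one *central condition*. We borrow three ideas from them:

- a minimax argument connects an inequality for each distribution with a single prediction that works against all distributions;
- for bounded losses, an exponential moment can be exchanged for a mean and a variance;
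- intermediate rates are described by the largest learning rate $v(\gamma)$ at which the condition holds with slack $\gamma$.

Their paper does not consider repeated games with incomplete information. The step we add is to let $v$ depend on the belief. This turns a sufficient condition for a rate into a characterization.

### 1.1 What Is New? The Main Results in Brief

- For every finite two-state game we give a formula for the number of stages needed to bring the error down to $\gamma$ (Theorem 4.1). *Interest:* the formula involves only one-shot quantities and needs no regularity or non-degeneracy assumption.
- Every such game has a rational exponent of convergence, which can be computed from the payoffs (Theorem 5.1). *Interest:* this parallels the algebraic asymptotics of stochastic games (Bewley and Kohlberg, 1976), although beliefs form a continuum.
- Every rational exponent in $[1/2,1]$ is attained by an almost-fair game (Theorem 6.1). *Interest:* the set of exponents is now known exactly, and the second question has a negative answer. Example 2.5 is a counterexample with four rows and eight columns.
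- The error multiplied by $\sqrt n$ always converges, and we identify the limit (Theorem 7.1). *Interest:* this gives a simple test for the slow rate. A game that fails the test converges polynomially faster.

## 2. Setting and Overview of Results

### 2.1 Games, Values and the Error Term

A game consists of two real matrices $G^0,G^1$ with the same finite sets of rows and columns. A state $k\in\{0,1\}$ is drawn once, with $\Pr(k=1)=p$, and is told to the row player only. In each of $n$ stages the players simultaneously choose a row $i$ and a column $j$, and the column player pays $G^k_{ij}$. Both players observe the actions, but not the payoffs. Let $V_n(p)$ be the value of the expected *total* payoff.

Write $\mathcal X$ and $\mathcal Y$ for the simplices of mixed rows and mixed columns, and put
$$G^p=(1-p)G^0+pG^1,\qquad D=G^1-G^0 .$$
Let $u(p)$ be the value of the matrix game $G^p$. Let $U=\operatorname{cav}u$ be its least concave majorant on $[0,1]$. The *error term* is
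$$e_n=\max_{p\in[0,1]}\Big(\frac{V_n(p)}n-U(p)\Big).$$
The game is *almost fair* if $u\equiv0$. We fix $L\ge1$ such that all $|D_{ij}|\le L$. Constants, including those hidden in $\lesssim$ and $\asymp$, may depend on the game.

A *splitting* of $p$ is a pair $(x,q)$ with $x\in\mathcal X$, $q_i\in[0,1]$ and $\sum_ix_iq_i=p$. It describes a move of the informed player: row $i$ has total probability $x_i$ and leads to the posterior $q_i$. Against a best reply, this move earns
$$g(x,q)=\min_{y\in\mathcal Y}\sum_ix_i\,(G^{q_i}y)_i .$$
We use the following classical facts (Aumann and Maschler, 1995; Sorin, 2002, Chapter 3).

**Fact 2.1.** *Each $V_n$ is concave and continuous, $V_n\ge nU$, and $e_n\lesssim n^{-1/2}$. Moreover $V_0=0$ and*
$$V_{n+1}(p)=\max_{(x,q)\text{ splitting of }p}\Big\{g(x,q)+\sum_ix_iV_n(q_i)\Big\}.\tag{1}$$

We also need standard properties of semialgebraic sets (Bochnak et al., 1998).

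**Fact 2.2.**

1. *A set defined from semialgebraic sets by a first-order formula is semialgebraic. First-order sentences about the real field with rational coefficients are decidable.*
2. *In a semialgebraic family of subsets of $\mathbb R$, the number of connected components is bounded.*
3. *A positive semialgebraic function of $\gamma$ is asymptotic to $C\gamma^{-\rho}$ as $\gamma\downarrow0$, for some $C>0$ and some rational $\rho$.*
4. *For a nonempty semialgebraic set $A$, the set $\bar A\setminus A$ has smaller dimension than $A$.*

### 2.2 Main Concept: A Central Condition at Each Belief

Think of the states as experts, of the belief $p$ as the weights on them, and of the row $i$ as an outcome. The uninformed player chooses $y\in\mathcal Y$. She compares her payment in state $k$ with a benchmark $U(p)+\theta(k-p)$, which has mean $U(p)$ and whose slope $\theta$ she may choose. Her excess payment is
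$$Z_i(k)=(G^py)_i-U(p)+(k-p)\big((Dy)_i-\theta\big).$$

The predictor form of the central condition, with slack $\gamma$, asks that $\mathbf E_{k\sim p}\,e^{\lambda Z_i(k)}\le e^{\lambda\gamma}$ for every $i$ (Van Erven et al., 2015, Section 4.3). Section 5.1 of that paper shows that, for bounded $\lambda Z$, the quantity $\lambda^{-1}\log\mathbf Ee^{\lambda Z}-\mathbf EZ$ is within constant factors of $\lambda\operatorname{Var}Z$. We adopt the mean–variance form, because it is semialgebraic, and absorb the factor $p(1-p)$ of the variance into the learning rate.

**Definition 2.3 (Local Central Condition).** For $p\in[0,1]$ and $\eta\ge0$, let
$$\varepsilon(p,\eta)=\min_{y\in\mathcal Y,\ |\theta|\le L}\ \max_i\Big\{(G^py)_i-U(p)+\eta\big((Dy)_i-\theta\big)^2\Big\}.\tag{2}$$
The *$\eta$-central condition holds at $p$ up to $\gamma$* if $\varepsilon(p,\eta)\le\gamma$. For $0<\gamma\le1/2$, the *local learning rate* is
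$$v_p(\gamma)=\max\{\eta\in[0,1]:\varepsilon(p,\eta)\le\gamma\}.$$

The function $\varepsilon$ is continuous, and it is nondecreasing in $\eta$. Taking $y$ optimal in $G^p$ and $\theta=0$ gives $\varepsilon(p,\eta)\le\eta L^2$. Hence
$$\gamma/L^2\le v_p(\gamma)\le1.\tag{3}$$
By Fact 2.2, the functions $u$, $U$, $\varepsilon$ and $v$ are semialgebraic in all their arguments.

In our examples the columns are the vertices of a cube, and the payoffs are affine in the coordinates. A mixed column can therefore be identified with a point of the cube.

**Example 2.4 (A Market Maker).** The column player quotes a price $z\in[0,1]$ for an asset worth $k$. The row player may abstain, or may buy or sell for a fee $\varphi\ge0$. The rows pay $0$ and $\pm(k-z)-\varphi$, and the game is almost fair.

If $\varphi=0$, averaging the two trading rows gives $\varepsilon(p,\eta)\ge\eta$, with equality at $z=p$, $\theta=0$. Thus $v_p(\gamma)=\gamma$. If $\varphi=1/4$, the same choice gives $\varepsilon(p,1/4)\le0$, so the condition holds with no slack.

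**Example 2.5 (A Fee That Has to Be Earned).** Now the market maker chooses her fee $s$, but must in return offer a fee-free trade of size $s$. She picks $(s,z_0,z_1)\in[0,1]^3$, and the four rows pay
$$\pm(k-z_0)-s,\qquad\pm(ks-z_1).$$
Averaging each pair of rows gives lower bounds on $u$ and $\varepsilon$, and these are attained at $z_0=p$, $z_1=ps$, $\theta=0$. Hence $u\equiv0$ and
$$\varepsilon(p,\eta)=\min_{s\in[0,1]}\max\{\eta-s,\ \eta s^2\}.$$
For $\eta\le1$ this lies between $\eta^3/4$ and $\eta^3$, so $v_p(\gamma)\asymp\gamma^{1/3}$.

It remains to combine the local rates into one number. For a triple $\tau=(a,c,b)$ with $0\le a<c<b\le1$, define
$$\Delta_\tau F=F(c)-\tfrac{b-c}{b-a}F(a)-\tfrac{c-a}{b-a}F(b),\qquad K_\tau(p)=\frac{(p\wedge c-a)(b-p\vee c)}{b-a}\,\mathbf 1_{[a,b]}(p).$$
The tent function $K_\tau$ is a Green function. If $F'$ is Lipschitz, then
$$\Delta_\tau F=-\int_0^1K_\tau F''.\tag{4}$$
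Also $0\le K_\tau(p)\le p(1-p)\le1/4$.

**Definition 2.6 (Critical Horizon).** For $0<\gamma\le1/2$,
$$N(\gamma)=\sup_\tau\ \frac{1}{\gamma+\Delta_\tau U}\int_0^1\frac{K_\tau(p)}{v_p(\gamma)}\,dp .$$

Informally, the integral is what the informed player collects while the belief diffuses from $c$ to $\{a,b\}$. The term $\Delta_\tau U\ge0$ is what this revelation costs him in each later stage.

### 2.3 Plan of the Paper

*Section 3: one stage.* A minimax argument shows that $\varepsilon(p,\eta)$ is exactly the one-stage gain of an informed player who is charged for moving the belief.

*Sections 4 and 5: many stages.* We show that the error reaches $\gamma$ at about stage $N(\gamma)$, and deduce that its exponent is rational.

*Sections 6 and 7: the possible rates.* We construct games with all intermediate exponents and compute the constant in the slow case. Section 8 lists what remains open.

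## 3. The Central Condition and the One-Stage Value of Information

Call $\psi$ a *potential* on an interval if it is concave there and has a Lipschitz derivative. Define the *window* $W(p,\eta)=[p-4L\eta,\,p+4L\eta]$.

**Lemma 3.1.** *Let $p\in[0,1]$, $\eta>0$ and $W=W(p,\eta)$.*

*(a) Let $\psi$ be a potential on $[0,1]$ with $-\psi''\ge1/(2\eta)$ almost everywhere on $W\cap[0,1]$. Then every splitting of $p$ satisfies*
$$g(x,q)+\sum_ix_i\psi(q_i)\le\psi(p)+U(p)+\varepsilon(p,\eta).\tag{5}$$

*(b) Suppose $W\subseteq[0,1]$, and let $\psi$ be a potential on $W$ with $-\psi''\le1/(2\eta)$ almost everywhere. Then some splitting of $p$ with all $q_i\in W$ satisfies the reverse of (5).*

Part (a) corresponds to the implication from the predictor condition to stochastic mixability in Van Erven et al. (2015), and part (b) to their exchange of quantifiers. Related dualities appear in De Meyer (1996) and, for partial monitoring, in Lattimore and György (2021).

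**Proof.** (a) Let $(y,\theta)$ attain (2), and put $d_i=(Dy)_i-\theta\in[-2L,2L]$. Since $\sum_ix_i(q_i-p)=0$,
$$g(x,q)\le\sum_ix_i\big[(G^py)_i+(q_i-p)d_i\big]\le U(p)+\varepsilon(p,\eta)+\sum_ix_iH(q_i-p),$$
where $H(t)=\max_{|d|\le2L}(td-\eta d^2)$. The function $H$ is continuously differentiable. It equals $t^2/(4\eta)$ for $|t|\le4L\eta$ and is affine on either side. Hence $q\mapsto\psi(q)+H(q-p)$ is concave on $[0,1]$, and Jensen's inequality gives (5).

(b) Put
$$R(x;y,\theta)=\sum_ix_i\big((Dy)_i-\theta\big)^2,\qquad S_\eta(x;y,\theta)=x^\top G^py-U(p)+\eta R(x;y,\theta).\tag{6}$$
The function $S_\eta$ is linear in $x\in\mathcal X$ and convex in $(y,\theta)\in\mathcal Y\times[-L,L]$. By the minimax theorem it has a saddle point $(x;y,\theta)$, with value $\varepsilon(p,\eta)$.

Define $d_i$ as before. Optimality of $\theta$ gives $\sum_ix_id_i=0$. So $q_i=p+2\eta d_i$ defines a splitting of $p$ with all $q_i\in W$.

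The derivative of $S_\eta$ in $y$ at the saddle point is the linear form $y'\mapsto\sum_ix_i(G^{q_i}y')_i$. By first-order optimality, $y$ minimizes this form over $\mathcal Y$. Therefore
$$g(x,q)=\sum_ix_i\big[(G^py)_i+2\eta d_i^2\big]=U(p)+\varepsilon(p,\eta)+\sum_ix_i\frac{(q_i-p)^2}{4\eta}.$$
The function $q\mapsto\psi(q)+(q-p)^2/(4\eta)$ is convex on $W$, so Jensen's inequality finishes the proof. ∎

**Example 3.2 (Example 2.4, Continued).** Let $\varphi=1/4$. Part (a) with $\psi(p)=p(1-p)$ and $\eta=1/4$, together with (1), gives $V_n\le\psi$ by induction. At $p=1/2$ the informed player earns $1/4$ by trading once in the direction of the state and then abstaining. Hence $e_n=1/(4n)$. This is the counterpart of constant regret for a mixable loss.

## 4. The Critical Horizon Determines the Error Term

**Theorem 4.1.** *For every finite two-state game there is a constant $C$ such that the following hold for all $0<\gamma\le1/2$ and all positive integers $m,n$.*

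*(a) If $n\ge m\ge N(\gamma)$, then*
$$e_n\le\gamma+\frac mn\,e_m+\frac{C\log(1/\gamma)}n .$$

*(b) If $n<N(\gamma)/4$, then*
$$e_n\ge\gamma-\frac{C\log(1/\gamma)}n .$$

We would like to use a potential with curvature $1/(2v_p(\gamma))$ at $p$. The obstacle is that Lemma 3.1 needs control of the curvature on a whole window, while $v_p(\gamma)$ may change abruptly with $p$. However, the width of the window times the required curvature is a constant. Each boundary between two scales of $v_p(\gamma)$ therefore costs only a constant, and there are only logarithmically many such boundaries.

**Proof.** Fix $\gamma$ and write $v_p=v_p(\gamma)$. For $l\ge0$ let $\eta_l=2^{-l}$ and
$$A_l=\{p\in[0,1]:\eta_l\le v_p<2\eta_l\}.$$
These sets partition $[0,1]$. By (3), at most $1+\log_2(2L^2/\gamma)$ of them are nonempty, and sums over $l$ run over these only. By Fact 2.2, each $A_l$ has at most $B$ components, where $B\ge1$ does not depend on $l$ or $\gamma$. Put
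$$\Lambda=BL\big(1+\log_2(2L^2/\gamma)\big)\le C\log(1/\gamma).$$

*Part (a).* Let $A_l^+$ be the set of points of $[0,1]$ within distance $4L\eta_l$ of $A_l$. Let $\psi$ be a potential with
$$-\psi''=\sum_l\frac{\mathbf 1_{A_l^+}}{2\eta_l}.$$
On $A_l$ we have $1/(2\eta_l)\le1/v_p$, and $A_l^+\setminus A_l$ has measure at most $8BL\eta_l$. Using (4), $K_\tau\le1/4$ and $m\ge N(\gamma)$, we obtain for every $\tau$
$$\Delta_\tau\psi\le\int_0^1\frac{K_\tau(p)}{v_p}\,dp+\Lambda\le m\gamma+m\Delta_\tau U+\Lambda.\tag{7}$$

Now define
$$\Phi=\psi+\operatorname{cav}(mU-\psi).$$
For a continuous function $F$ on $[0,1]$, the difference $\operatorname{cav}F-F$ lies between $0$ and $\max\{0,\sup_\tau(-\Delta_\tau F)\}$. With $F=mU-\psi$, inequality (7) therefore gives
$$0\le\Phi-mU\le m\gamma+\Lambda.\tag{8}$$

If $p\in A_l$, then $\varepsilon(p,\eta_l)\le\gamma$, and Lemma 3.1(a) applies to $\psi$ with $\eta=\eta_l$. Inequality (5) remains true when a concave function is added to $\psi$. So for every $p$, every splitting of $p$ and every $t\ge0$,
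$$g(x,q)+\sum_ix_i(\Phi+tU)(q_i)\le\Phi(p)+(t+1)U(p)+\gamma.$$
By (8) we have $V_m\le\Phi+me_m$. Induction with (1) now yields
$$V_n\le\Phi+(n-m)(U+\gamma)+me_m.$$
Subtracting $nU$ and using (8) gives $ne_n\le n\gamma+me_m+\Lambda$.

*Part (b).* Choose $\tau=(a,c,b)$ such that
$$\frac14\int_0^1\frac{K_\tau(p)}{v_p}\,dp>n(\gamma+\Delta_\tau U).$$
This time we shrink the sets. For $l\ge1$ let
$$A_l^-=\{p:W(p,2\eta_l)\subseteq A_l\cap[a,b]\},$$
and let $A^-$ be their union. Let $\psi$ be a potential with
$$-\psi''=\sum_{l\ge1}\frac{\mathbf 1_{A_l^-}}{4\eta_l}.$$
On $A_l$ we have $1/(4\eta_l)\ge1/(4v_p)$. The set $(A_l\cap[a,b])\setminus A_l^-$ has measure at most $16BL\eta_l$, and $v_p=1$ on the omitted set $A_0$. Hence
$$\Delta_\tau\psi\ge\frac14\int_0^1\frac{K_\tau(p)}{v_p}\,dp-\Lambda\ge n\gamma+n\Delta_\tau U-\Lambda.\tag{9}$$

Let $p\in A_l^-$. Since $v_p<2\eta_l\le1$, we have $\varepsilon(p,2\eta_l)>\gamma$. The window $W(p,2\eta_l)$ lies in $A_l$, where $-\psi''\le1/(4\eta_l)$. Lemma 3.1(b) thus provides a splitting of $p$ inside $[a,b]$ with
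$$g(x,q)+\sum_ix_i\psi(q_i)\ge\psi(p)+U(p)+\gamma.\tag{10}$$

Add an affine function to $\psi$ so that $h=\psi-nU$ vanishes at $a$ and $b$. This preserves (9) and (10). Let $M=\max_{[a,b]}h\ge0$. Then $M\ge h(c)=\Delta_\tau h\ge n\gamma-\Lambda$. We claim that for $t=0,\dots,n$,
$$V_t\ge F_t:=\psi-(n-t)U-(M-t\gamma)_+\qquad\text{on }[a,b].\tag{11}$$

For $t=0$ this says $0\ge h-M$. Suppose it holds for some $t<n$.

- At $a$ and $b$ we have $F_{t+1}\le(t+1)U\le V_{t+1}$.
- At $p\in A^-$, use the splitting (10) in (1). Since $-(n-t)U$ is convex,
$$V_{t+1}(p)\ge F_t(p)+U(p)+\gamma\ge F_{t+1}(p).$$
By continuity, $V_{t+1}\ge F_{t+1}$ on the closure of $A^-$.
- The rest of $[a,b]$ consists of open intervals on which $\psi$ is affine. On each of them $V_{t+1}-F_{t+1}$ is concave and is nonnegative at both ends, so it is nonnegative throughout.

This proves (11). Evaluating it for $t=n$ at a maximizer of $h$ gives
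$$ne_n\ge M-(M-n\gamma)_+=\min\{M,n\gamma\}\ge n\gamma-\Lambda. \qquad ∎$$

## 5. Every Game Has a Rational Exponent

The use of real algebraic geometry for the asymptotics of games is due to Bewley and Kohlberg (1976). Here it is applied to the critical horizon rather than to the value.

**Theorem 5.1.** *Every finite two-state game has a rational exponent $\alpha\in[1/2,1]$ with the following properties.*

1. *If $\alpha<1$, then $N$ is continuous and strictly decreasing near $0$, and*
$$e_n\asymp N^{-1}(n),\qquad n^{-\alpha}\lesssim e_n\lesssim\Big(\frac{\log n}n\Big)^{\alpha}\qquad(n\to\infty).$$
2. *If $\alpha=1$, then $e_n\lesssim(\log n)^2/n$ as $n\to\infty$.*

*When the payoffs are rational, $\alpha$ is computable from them.*

To obtain the order up to constants we use two further results. First, in a semialgebraic family of bounded planar sets, the area is a polynomial in globally subanalytic functions of the parameters and their logarithms (Comte et al., 2000). In particular it is definable in the structure $\mathbb R_{\mathrm{an},\exp}$. Second, this structure is o-minimal (van den Dries and Miller, 1994). A function of $\gamma>0$ that is definable in it is therefore $C^1$ near $0$, has a definable derivative, and has a limit in $[-\infty,\infty]$ as $\gamma\downarrow0$.

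**Proof.** *A semialgebraic substitute for $N$.* Let $Q_\tau(\gamma)$ be the supremum of the areas of rectangles under the graph of $p\mapsto K_\tau(p)/v_p(\gamma)$. That is, it is the supremum of $t(p_2-p_1)$ over all $t\ge0$ and $0\le p_1<p_2\le1$ such that $K_\tau(p)/v_p(\gamma)\ge t$ on $(p_1,p_2)$. Put
$$N_0(\gamma)=\sup_\tau\frac{Q_\tau(\gamma)}{\gamma+\Delta_\tau U}.$$
This function is positive, nonincreasing and semialgebraic. By (3) we have $N_0\le N\le L^2/\gamma^2$. Hence $N_0(\gamma)\asymp\gamma^{-\rho}$ for a rational $\rho\in[0,2]$.

By Fact 2.2, the set $\{p:K_\tau(p)/v_p(\gamma)\ge t\}$ has at most $B'$ components, uniformly in $\tau$, $t$ and $\gamma$. Its measure is thus at most $\min\{1,B'Q_\tau(\gamma)/t\}$, and it is empty for $t>L^2/\gamma$. Integrating over $t$ gives
$$\int_0^1\frac{K_\tau(p)}{v_p(\gamma)}\,dp\le\gamma+B'Q_\tau(\gamma)\log\frac{L^2}{\gamma^2}.$$
Consequently
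$$\gamma^{-\rho}\lesssim N(\gamma)\lesssim\gamma^{-\rho}\log(1/\gamma).\tag{12}$$

We set $\alpha=1/\max\{\rho,1\}$. For each rational $r$, the statement $N_0(\gamma)\asymp\gamma^{-r}$ is a first-order sentence. With rational payoffs, $\rho$ can therefore be found by testing the rationals in turn.

*The case $\rho\le1$.* By (12), the choice $\gamma=C'(\log m)/m$ satisfies $N(\gamma)\le m$ for a suitable $C'$ and all large $m$. Theorem 4.1(a) then gives
$$ne_n\le me_m+O(\log m)\qquad\text{for }m\le n\le2m.$$
Summing over powers of two yields $ne_n=O((\log n)^2)$.

*The case $\rho>1$.* The integral in Definition 2.6 is the area of a bounded set in a semialgebraic family, so $N$ is definable in $\mathbb R_{\mathrm{an},\exp}$. Hence $\gamma N'(\gamma)/N(\gamma)$ has a limit at $0$. By (12) and l'Hôpital's rule, that limit is $-\rho$.

Thus $N$ has an inverse $\gamma(t)$, defined for large $t$, and $\gamma(\lambda t)/\gamma(t)\to\lambda^{-\alpha}$ for every $\lambda>0$. Inverting (12) gives
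$$t^{-\alpha}\lesssim\gamma(t)\lesssim(t^{-1}\log t)^\alpha.$$
In particular, $\log(1/\gamma(t))=o(t\gamma(t))$.

Theorem 4.1(b) with $\gamma=\gamma(5n)$ gives $e_n\gtrsim\gamma(n)$. Theorem 4.1(a) with $\gamma=\gamma(m)$ gives
$$ne_n\le me_m+3m\gamma(m)\qquad\text{for large $m$ and }m\le n\le2m.$$
Along powers of two, the ratio of successive terms $m\gamma(m)$ tends to $2^{1-\alpha}>1$. Their sum is therefore of the order of the last term, and $e_n\lesssim\gamma(n)$. ∎

## 6. Intermediate Rates: Every Rational Exponent Occurs

In an almost-fair game $U=0$. Since $K_\tau(p)\le p(1-p)\le2K_{(0,1/2,1)}(p)$, the critical horizon simplifies to
$$N(\gamma)\asymp\frac1\gamma\int_0^1\frac{p(1-p)}{v_p(\gamma)}\,dp.\tag{13}$$
Moreover $V_n$ is concave and nonnegative, so $\min\{p,1-p\}\,ne_n\le V_n(p)\le ne_n$. The order of growth is thus the same at all interior priors.

For Example 2.5, formula (13) gives $N(\gamma)\asymp\gamma^{-4/3}$. By Theorem 5.1,
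$$V_n(p)\asymp n^{1/4}\qquad\text{for every }p\in(0,1).$$
The total gain is neither bounded nor of order $\sqrt n$. The non-degeneracy assumption of Sandomirskiy (2018) therefore cannot be removed. The next result shows that all intermediate rational powers occur as well.

**Theorem 6.1.** *For every rational $\alpha\in[1/2,1]$ there is a finite almost-fair two-state game with $e_n\asymp n^{-\alpha}$. In that game $V_n(p)\asymp n^{1-\alpha}$ for every $p\in(0,1)$.*

The construction forces the market maker to offer a trade of size about $p^r$, and limits her fee to about $p^d$. Producing high powers from a chain of simple inequalities is a familiar device in the theory of error bounds (Sturm, 2000).

**Proof.** Example 3.2 covers $\alpha=1$. Example 2.4 with $\varphi=0$ has $N(\gamma)\asymp\gamma^{-2}$ and covers $\alpha=1/2$. In the remaining cases, choose integers $r\ge0$ and $d>2r+2$ with
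$$\frac{2r+2}d=2-\frac1\alpha .$$
The column player chooses $(s_1,\dots,s_r,f_1,\dots,f_d,z)$ in the unit cube. With the convention $s_0=f_0=1$, the rows pay
$$0,\qquad ks_{h-1}-2s_h\ \ (1\le h\le r),\qquad f_h-2kf_{h-1}\ \ (1\le h\le d),\qquad\pm(ks_r-z)-f_d .$$

*Upper bound on the integral in (13).* Take $s_h=f_h=p^h$, $z=p^{r+1}$ and $\theta=0$. For the four kinds of rows, in order,
$$(G^py)_i=0,\ -p^h,\ -p^h,\ -p^d,\qquad(Dy)_i=0,\ p^{h-1},\ -2p^{h-1},\ \pm p^r.$$
Together with the zero row, this shows that $u\equiv0$. It also shows that $\varepsilon(p,\eta)\le\gamma$ whenever $4\eta\le p$ and $\eta p^{2r}\le p^d+\gamma$. Hence
$$\int_0^1\frac{p(1-p)}{v_p(\gamma)}\,dp\le\int_0^1\Big(4+\frac{p^{2r+1}}{p^d+\gamma}\Big)dp\lesssim\gamma^{(2r+2)/d-1}.$$

*Lower bound.* Let $\gamma$ be small, let $\gamma^{1/d}\le p\le2\gamma^{1/d}$, and let $(y,\theta)$ attain (2) for $\eta=v_p(\gamma)$. Dropping the squares in the rows of the two chains gives
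$$s_h\ge\tfrac12(ps_{h-1}-\gamma),\qquad f_h\le2pf_{h-1}+\gamma .$$
For $p\le1/4$, induction on $h$ yields
$$s_r\ge(p/2)^r-\gamma\gtrsim\gamma^{r/d},\qquad f_d\le(2p)^d+2\gamma\lesssim\gamma.$$
Averaging the two trading rows gives $\eta(s_r^2+\theta^2)\le f_d+\gamma$. Thus $v_p(\gamma)\lesssim\gamma^{1-2r/d}$ on this range of $p$. The range contributes at least a constant times $\gamma^{(2r+2)/d-1}$ to the integral.

By (13) we conclude that $N(\gamma)\asymp\gamma^{-1/\alpha}$, and Theorem 5.1 applies. ∎

## 7. The Slow Rate and Its Exact Constant

Let $\mathcal X(p)$ and $\mathcal Y(p)$ be the sets of optimal strategies in $G^p$. Define
$$\sigma^2(p)=\min_{y\in\mathcal Y(p)}\ \max_{x\in\mathcal X(p)}\ \operatorname{Var}_{i\sim x}\big((Dy)_i\big)\qquad\text{if }u(p)=U(p),$$
and $\sigma^2(p)=0$ otherwise. Lemma A.1 shows that $\sigma^2(p)$ is the first-order violation of the central condition at $p$:
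$$\sigma^2(p)=\lim_{\eta\downarrow0}\frac{\max\{\varepsilon(p,\eta),0\}}\eta .\tag{14}$$

**Theorem 7.1.** *Let $\ell\ge U$ be an affine function whose contact set $\{\ell=U\}=[a,b]$ is nonempty, possibly with $a=b$. Then*
$$\frac{V_n-nU}{\sqrt n}\ \longrightarrow\ \chi\qquad\text{uniformly on }[a,b].$$
*The limit $\chi$ is concave, vanishes at $a$ and $b$, and satisfies $\chi\chi''=-\sigma^2$ almost everywhere. For $a<b$, it is the uniform limit as $\delta\downarrow0$ of the positive $C^{1,1}$ solutions of this equation with boundary values $\delta$.*

Every interior prior lies in such a contact set, so the theorem gives the limit at all of them. Its proof is in Appendix A. The method of comparison with solutions of a differential equation comes from Mertens and Zamir (1976) and De Meyer (1996). Lemma 3.1 is what makes it apply to arbitrary matrices.

**Example 7.2 (The Normal Density).** In Example 2.4 with $\varphi=0$ we have $\sigma^2\equiv1$. The solution of $\chi\chi''=-1$ on $[0,1]$ is the standard normal density evaluated at its $p$-quantile. This is the function found by Mertens and Zamir.

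**Corollary 7.3.** *If there is an open interval on which $U$ is affine and $\sigma>0$, then $e_n\asymp n^{-1/2}$. Otherwise the exponent of the game satisfies $\alpha>1/2$.*

**Proof.** If such an interval exists, the corresponding $\chi$ is not zero. The first claim then follows from Theorem 7.1 and Fact 2.1.

Conversely, suppose $\alpha=1/2$, so that $N(\gamma)\gtrsim\gamma^{-2}$ by (12). Then there are triples $\tau=\tau(\gamma)$ with
$$\int_0^1K_\tau(p)\,\frac\gamma{v_p(\gamma)}\,dp\ \gtrsim\ 1+\frac{\Delta_\tau U}\gamma .$$
By (3), the left side is at most $L^2\min\{c-a,b-c\}$. Along a sequence $\gamma\downarrow0$, the triples therefore converge to a triple $a<c<b$ with $\Delta_\tau U=0$. So $U$ is affine on $[a,b]$.

By (14), $\gamma/v_p(\gamma)\to0$ wherever $\sigma(p)=0$. Dominated convergence now shows that $\sigma>0$ on a subset of $[a,b]$ of positive measure. This subset is semialgebraic, so it contains an interval. ∎

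## 8. Discussion and Open Problems

For two states, the error term is governed by the function $v_p(\gamma)$ and the curvature of $U$. The learning rate enters through its reciprocal, integrated over beliefs. In the games of Theorem 6.1 the integral is dominated by a shrinking set of beliefs near $p=0$, which is why a single learning rate for all beliefs would give the wrong answer.

Our classification has two limits. First, when $\alpha=1$ it gives only the bound $O((\log n)^2/n)$, and does not separate $1/n$ from $(\log n)/n$. A finer result would have to remove the logarithmic term in Theorem 4.1. We do not know whether the squared logarithm can occur.

Second, we do not prove Theorems 4.1, 5.1 and 7.1 for more than two states. The examples of Section 6 extend to any larger number of states by duplicating a state, so the dichotomy fails there too. With more states, however, the learning rate becomes a matrix, and a prescribed field of matrices need not be the Hessian of a potential. Whether the exponent always exists and is rational in that generality is the main question we leave open.

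## Appendix A. Proof of Theorem 7.1

### A.1 Two Auxiliary Lemmas

Write $\omega(p,\eta)=\max\{\varepsilon(p,\eta),0\}/\eta\in[0,L^2]$ for $0<\eta\le1$.

**Lemma A.1.** *Equation (14) holds for every $p$. Moreover, there is a finite set $E$ such that for $p\notin E$ we have $\omega(p',\eta)\to\sigma^2(p)$ as $(p',\eta)\to(p,0)$.*

**Proof.** If $u(p)<U(p)$, then $\varepsilon(p,\eta)<0$ for small $\eta$, and (14) holds.

If $u(p)=U(p)$, we use the perturbation argument of Mills (1956). Let $(x_\eta;y_\eta,\theta_\eta)$ be a saddle point of $S_\eta$ in (6). For all $x\in\mathcal X(p)$, $y\in\mathcal Y(p)$ and $|\theta|\le L$,
$$R(x;y_\eta,\theta_\eta)\le\frac{\varepsilon(p,\eta)}\eta\le R(x_\eta;y,\theta).$$
As $\eta\downarrow0$, all limit points of $(x_\eta,y_\eta)$ lie in $\mathcal X(p)\times\mathcal Y(p)$. With $x$ and $y$ ranging over these sets, it follows that
$$\limsup_{\eta\downarrow0}\frac{\varepsilon(p,\eta)}\eta\le\max_x\min_{y,\theta}R\le\min_y\max_x\min_\theta R\le\min_{y,\theta}\max_xR\le\liminf_{\eta\downarrow0}\frac{\varepsilon(p,\eta)}\eta .$$
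The middle term is $\sigma^2(p)$, which proves (14).

Let $\Omega_p$ be the set of limit points of $\omega(p',\eta)$ as $(p',\eta)\to(p,0)$. The function $\omega$ is bounded and continuous, and small neighbourhoods of $(p,0)$ meet its domain in connected sets. So $\Omega_p$ is a compact interval, and it contains $\sigma^2(p)$.

The semialgebraic set $\{(p,0,t):t\in\Omega_p\}$ lies in the closure of the graph of $\omega$ but is disjoint from the graph. By Fact 2.2 it has dimension at most one. Hence $\Omega_p$ is a single point for all but finitely many $p$. ∎

**Lemma A.2.** *Let $a<b$ and $\delta>0$, and let $\beta\ge0$ be bounded and measurable on $[a,b]$. There is a unique positive $C^{1,1}$ function $\chi=\chi[\beta,\delta]$ with $\chi\chi''=-\beta$ almost everywhere and $\chi(a)=\chi(b)=\delta$. It is concave and at least $\delta$. If $\beta_1\le\beta_2$ and $\delta_1\le\delta_2$, then*
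$$0\le\chi[\beta_2,\delta_2]-\chi[\beta_1,\delta_1]\le\delta_2-\delta_1+\frac1{4\delta_1}\int_a^b(\beta_2-\beta_1).\tag{15}$$

**Proof.** Any positive solution is concave, and hence at least $\delta$. By (4), the solutions are the fixed points of
$$\chi(c)=\delta+\int_a^bK_{(a,c,b)}(p)\,\frac{\beta(p)}{\chi(p)}\,dp$$
among continuous functions $\chi\ge\delta$. The right side is continuous in $\chi$ for the uniform norm, and its values are uniformly bounded and uniformly Lipschitz. Schauder's theorem gives existence.

Let $\chi_1,\chi_2$ be solutions for the two sets of data. On a maximal interval where $\chi_1>\chi_2$, the difference $\chi_1-\chi_2$ would be convex and would vanish at both ends, which is impossible. Thus $\chi_1\le\chi_2$, and this also proves uniqueness. Subtracting the two fixed-point equations and using $\beta_2/\chi_2\le\beta_2/\chi_1$ gives the upper bound in (15). ∎

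### A.2 Completion of the Proof

If $a=b$, put $\chi=0$. Otherwise, (15) shows that $\chi[\sigma^2,\delta]$ converges uniformly as $\delta\downarrow0$ to a concave function $\chi\ge0$ that vanishes at $a$ and $b$.

This limit satisfies the differential equation. If $\chi\not\equiv0$, it is positive on $(a,b)$, and the equation passes to the limit on compact subintervals. If $\chi\equiv0$, then the bound $\int K_{(a,c,b)}\sigma^2\le(\max\chi[\sigma^2,\delta])^2$ shows that $\sigma=0$ almost everywhere on $[a,b]$.

Fix $\delta\in(0,1)$. By Lemma A.1, $\sigma^2$ is continuous off $E$, and the convergence in (14) is locally uniform there.

*Upper bound.* Take $\sigma^2+\delta^2/2$ and modify it in a small neighbourhood of $E$ so that it exceeds $L^2$ near $E$. This gives a continuous function $\beta_+>\sigma^2$ on $[0,1]$ such that
$$\int_0^1(\beta_+-\sigma^2)\le\delta^2,\qquad\varepsilon(p,\eta)\le\eta\beta_+(p)\quad\text{for all $p$ and all sufficiently small $\eta$.}$$

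Let $\chi_+=\chi[\beta_+,\delta]$, extended quadratically to a $C^2$ function on $[0,1]$ with $\chi_+''<0$. If $a=b$, take instead a quadratic with $\chi_+(a)=\delta$ and $\chi_+''=-\beta_+(a)/\delta$. Put
$$\phi=(1+\delta)\chi_+,\qquad\eta_n(p)=\frac1{2\sqrt n\,|\chi_+''(p)|}.$$
The function $\chi_+''$ is uniformly continuous and bounded away from zero. So for all large $n$ and every $p$, Lemma 3.1(a) applies to the potential $n\ell+\sqrt n\,\phi$ with $\eta=\eta_n(p)$.

By (1), an inequality $V_n\le n\ell+\sqrt n\,\phi+C$ therefore passes from $n$ to $n+1$, provided that
$$2\sqrt n\,(\ell-U)+2\sqrt n\,(\sqrt{n+1}-\sqrt n)\,\phi-\frac{\beta_+}{|\chi_+''|}\ge0\qquad\text{on }[0,1].\tag{16}$$
The last two terms together converge uniformly to a continuous function that equals $\delta\chi_+>0$ on $[a,b]$. The first term is nonnegative, and it tends to infinity uniformly outside any neighbourhood of $[a,b]$. So (16) holds from some $n_0$ on. Choosing $C$ to cover $n=n_0$, we obtain
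$$V_n-nU\le(1+\delta)\sqrt n\,\chi_++C\qquad\text{on }[a,b],\ n\ge n_0.\tag{17}$$

*Lower bound.* If $a=b$, the bound $V_n\ge nU$ suffices, so let $a<b$. Choose a step function $\beta_-$ with $\int_a^b(\sigma^2-\beta_-)\le\delta^2$, as follows. Its support is a finite, possibly empty, union of disjoint compact intervals in $(a,b)\setminus E$. On each of them it is a positive constant strictly below the minimum of $\sigma^2$. For all sufficiently small $\eta$, we then have $\varepsilon(p,\eta)\ge\eta\beta_-(p)$ on the support.

Let $\chi_-=\chi[\beta_-,\delta]$, and now put
$$\phi=\frac{\chi_--\delta}{1+\delta},\qquad\eta_n(p)=\frac{\chi_-(p)}{2\sqrt n\,\beta_-(p)}\quad\text{for $p$ in the support of $\beta_-$.}$$
For large $n$, uniformly in such $p$, the window $W(p,\eta_n(p))$ lies in $[a,b]$. On this window $\beta_-\le\beta_-(p)$ and $(1+\delta)\chi_-\ge\chi_-(p)$, so $-\sqrt n\,\phi''\le1/(2\eta_n(p))$ there. Since $U$ is affine on $[a,b]$, Lemma 3.1(b) applies to $nU+\sqrt n\,\phi$. Furthermore,
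$$\varepsilon(p,\eta_n(p))\ge\frac{\chi_-(p)}{2\sqrt n}\ge(\sqrt{n+1}-\sqrt n)\,\phi(p).$$

Suppose that $V_n\ge nU+\sqrt n\,\phi-C$ on $[a,b]$, with $n$ large and $C\ge0$. By (1), the same inequality for $n+1$ holds on the support of $\beta_-$. It also holds at $a$ and $b$, where $\phi=0$. On the remaining intervals its right side is affine, so it follows from the concavity of $V_{n+1}$. Choosing $C$ to start the induction, we obtain for all large $n$
$$V_n-nU\ge\sqrt n\,\frac{\chi_--\delta}{1+\delta}-C\qquad\text{on }[a,b].\tag{18}$$

By (15), both $\chi_+$ and $\chi_-$ are within $2\delta$ of $\chi$ on $[a,b]$. Divide (17) and (18) by $\sqrt n$, let $n\to\infty$, and then let $\delta\downarrow0$. ∎
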